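\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\DeclareMathOperator{\tr}{tr}

\title{A criterion for asymptotic normality of traces of Wishart products, with application to testing for common principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study bounds the distance to the normal law of the standardized trace of a product of $k$ independent Wishart matrices. The bound has an absolute constant and holds for every number of factors, dimension, choice of degrees of freedom and choice of matrix parameters. For bounded $k$, it tends to zero if and only if the trace is asymptotically normal. As one consequence, the four-factor theorem of Tsukuda and Matsuura, proved for degrees of freedom of order $p^\delta$ with $\delta<1$, extends under their assumption to $\delta<7/4$ and no further. For factors with a common law $W_p(n,\Sigma)$, normality holds uniformly in $p$ and $\Sigma$ exactly when $k=o(\sqrt n)$; for $\Sigma=I_p$ the threshold is $k=o(n)$. The result also yields a test for common principal components whose asymptotic level needs no relation between the dimension and the sample sizes.
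\end{abstract}

\textbf{keywords}: central limit theorem; common principal components model; products of random matrices; stable rank; Wishart distribution.\par
\textbf{MSC2020 subject classifications}: primary 60F05, 60B20; secondary 62H15, 62H25.

\section{Introduction}

This paper gives a criterion for the asymptotic normality of $\tr(T_1\cdots T_k)$, where $T_j\sim W_p(n_j,\Sigma_j)$ are independent Wishart matrices, and applies it to the common principal components (CPC) hypothesis.

When the degrees of freedom are proportional to $p$, traces of fixed words in independent Wishart matrices are known to have Gaussian fluctuations. See Mingo and Nica~\cite{MN} for complex matrices with identity parameter, Bryc~\cite{Bryc} for complex matrices whose parameters have convergent mixed moments, and Redelmeier~\cite{Red} for the real case. Products with a growing number of factors have been studied through other statistics, such as singular values (Gorin and Sun~\cite{GS}) and the norm of the image of a vector (Hanin and Nica~\cite{HN}).

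The closest work is that of Tsukuda and Matsuura~\cite{TM}, who treated more variables than observations. They proved asymptotic normality for $k=4$ and $n_j\asymp p^\delta$, $0<\delta<1$. Their Assumption~1 requires that $p^{-1}\tr(\Sigma_{j_1}\cdots\Sigma_{j_l})$ converge for all words of length $2\le l\le16$, with positive limits for $l=2$.

We remove the conditions on $k$, $p$, $n_j$ and $\Sigma_j$. The normal approximation is controlled by one explicit number $\Lambda$, formed from the degrees of freedom and the stable ranks of partial products of the $\Sigma_j$. The condition $\Lambda\to0$ is always sufficient, and it is necessary when $k$ is bounded. We then compute the exact range of $\delta$ under the assumption of \cite{TM}, and the exact rates at which $k$ may grow for identically distributed factors.

The proofs start from Hoeffding's decomposition~\cite{Hoe} and the Malliavin--Stein bound of Nourdin and Peccati~\cite{NP}. For fixed $k$, sufficiency is an estimate of contractions in the spirit of Nualart and Peccati~\cite{NuP}. Necessity uses the idea, taken from Lata{\l}a~\cite{Lat}, that operator norms of a Gaussian chaos can be read from the growth of its moments. Counting the contractions one by one produces constants that grow rapidly with $k$. The main new step is an encoding of Wick diagrams which removes this dependence.

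Section~\ref{s2} states the limit theorem, reduces it to three lemmas and lists its consequences. Section~\ref{s3} treats the CPC hypothesis. Section~\ref{s4} collects moment and diagram formulas, and Section~\ref{s5} contains the deferred proofs.

\section{Limit theorem}\label{s2}

\subsection{Problem setting and notation}

Let $k,p,n_1,\dots,n_k$ be positive integers and let $\Sigma_1,\dots,\Sigma_k$ be nonnegative definite $p\times p$ matrices, with indices read modulo $k$. Write $T_j=\Sigma_j^{1/2}X_jX_j'\Sigma_j^{1/2}$, where the $X_j$ are independent $p\times n_j$ matrices with iid $N(0,1)$ entries. Put
\[
M=\frac{\tr(T_1\cdots T_k)}{n_1\cdots n_k},\qquad \sigma^2=\V[M],\qquad M^*=\frac{M-\E[M]}{\sigma}.
\]
The only standing assumption is $\sigma>0$.

The operator, Frobenius and $L^q$ norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$, and the Wasserstein and total variation distances by $d_W$ and $d_{TV}$. We write $Z$ for a standard normal variable and $e_m$ for the $m$th elementary symmetric polynomial. Unless otherwise stated, $C,c$ are positive absolute constants and $C_k,c_k$ depend only on $k$.

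Set $H_j=(X_jX_j'-n_jI_p)/\sqrt{n_j}$ and $B_j=\Sigma_j^{1/2}\Sigma_{j+1}^{1/2}$, so that $M=\tr\prod_{j=1}^k(I_p+n_j^{-1/2}H_j)B_j$. For a nonempty $S\subset\{1,\dots,k\}$ and $j\in S$, let $j+\ell$, $1\le\ell\le k$, be the next element of $S$ in cyclic order. The \emph{gap matrix} at $j$, of length $\ell$, is
\[
A_{S,j}=B_j\cdots B_{j+\ell-1}=\Sigma_j^{1/2}\Sigma_{j+1}\cdots\Sigma_{j+\ell-1}\Sigma_{j+\ell}^{1/2}.
\]
When $|S|=1$, we replace $A_{S,j}$ by its symmetric part. Expansion of the product gives
\[
M-\E[M]=\sum_{S\ne\emptyset}M_S,\qquad M_S=\tr\prod_{j\in S}\bigl(n_j^{-1/2}H_jA_{S,j}\bigr),
\]
with the factors in increasing order of $j$. Define
\[
w_S=\prod_{j\in S}\frac{\|A_{S,j}\|_F^2}{n_j}.
\]
Sets with $w_S=0$ have $M_S=0$ and are omitted from now on.

\begin{prop}\label{var}
The variables $M_S$ are centered and uncorrelated, and $w_S\le\V[M_S]\le2^{|S|}w_S$.
\end{prop}

This is proved in Section~\ref{s5}. Let $\omega_S$ be the list of the following $2|S|$ \emph{weights}, all of which lie in $(0,1]$:
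\[
\frac1{n_j},\qquad \frac{\|A_{S,j}\|^2}{\|A_{S,j}\|_F^2}\qquad(j\in S).
\]
Thus $e_2(\omega_S)$ is the sum of their pairwise products. Our criterion is stated in terms of
\[
\Lambda=\sum_S\frac{\V[M_S]}{\sigma^2}\min\{1,e_2(\omega_S)\}.
\]
By Proposition~\ref{var}, replacing $\V[M_S]/\sigma^2$ by $w_S/\sum_Rw_R$ changes $\Lambda$ by a factor of at most $2^k$.

For the proofs, fix one largest entry of each $\omega_S$ and call it \emph{leading}. Let $\omega_S^\circ$ be the list of the other entries, $\eta_S$ their sum, and $\beta_S$ the product of the two largest entries of $\omega_S$. Since $e_2(\omega_S)=\eta_S\max\omega_S+e_2(\omega_S^\circ)$,
\begin{equation}\label{eta}
\beta_S\le\min\{1,\eta_S,e_2(\omega_S)\},\qquad \eta_S^2\le2e_2(\omega_S).
\end{equation}

\subsection{Main result}

\begin{thm}\label{main}
For all $k,p,n_j$ and $\Sigma_j$,
\[
\text{\rm(i)}\quad d_W(M^*,Z)\le C\Lambda^{1/8},\qquad\qquad
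\text{\rm(ii)}\quad d_{TV}(M^*,Z)\le C_k\Lambda^{1/2}.
\]
{\rm(iii)} Along any sequence of parameters with $k$ bounded, $M^*\Rightarrow N(0,1)$ if and only if $\Lambda\to0$.
\end{thm}

\begin{proof}
For a family $\mathcal S$ of sets, put
\[
G=\sum_{S\in\mathcal S}M_S,\qquad
\Gamma=\sum_{S,R\in\mathcal S}\frac{\langle\nabla M_S,\nabla M_R\rangle}{2|R|},
\]
where the gradient is taken in the entries of $X_1,\dots,X_k$. The variable $M_R$ belongs to the Wiener chaos of order $2|R|$. Hence $\E[\Gamma]=\V[G]$, and \cite[Theorem 3.1]{NP} gives
\begin{equation}\label{stein}
d_W(G/\sigma,Z)\le\|1-\Gamma/\sigma^2\|_2,\qquad d_{TV}(G/\sigma,Z)\le2\|1-\Gamma/\sigma^2\|_2 .
\end{equation}
We use three lemmas, whose proofs are in Section~\ref{s5}.

\begin{lem}\label{fixed}
If $\mathcal S$ consists of all sets, then $\V[\Gamma]\le C_k\sigma^4\Lambda$.
\end{lem}

\begin{lem}\label{key}
There is an absolute constant $\gamma\in(0,1)$ with the following property. Suppose that $\bar w>0$, $0\le\mu\le\gamma$, and
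\begin{equation}\label{hyp}
\sum_{S\in\mathcal S}w_S\le\bar w,\qquad
\sum_{S\in\mathcal S}w_Se_m(\omega_S^\circ)\le\bar w\mu\gamma^{m-1}\quad(m\ge1).
\end{equation}
Then $\V[\Gamma]\le C\bar w^2\sqrt\mu$ and $\E[G^4]\le C\bar w^2$.
\end{lem}

\begin{lem}\label{growth}
For every $S$ and every even $q\ge2$, we have $\|M_S\|_q\ge c_kq\sqrt{w_S}\,e_2(\omega_S)$.
\end{lem}

Part (ii) follows from \eqref{stein} and Lemma~\ref{fixed}.

For (i), take $\mathcal S=\{S:\eta_S\le\gamma\}$. By \eqref{eta}, every other set has $e_2(\omega_S)\ge\gamma^2/2$, and so
\[
\|M^*-G/\sigma\|_2^2=1-\E[\Gamma]/\sigma^2\le2\Lambda/\gamma^2 .
\]
On $\mathcal S$ we have $e_m(\omega_S^\circ)\le\eta_S\gamma^{m-1}$. Thus \eqref{hyp} holds with $\bar w=\sigma^2$ and $\mu=\sigma^{-2}\sum_{\mathcal S}w_S\eta_S\le\gamma$. The Cauchy--Schwarz inequality and \eqref{eta} give $\mu\le\sqrt{2\Lambda}$. Therefore $\V[\Gamma]\le C\sigma^4\Lambda^{1/4}$. As $\Lambda\le1$, (i) follows from \eqref{stein} and the triangle inequality.

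In (iii), only necessity remains. Suppose that $M^*\Rightarrow N(0,1)$. Since $M^*$ is a Gaussian polynomial of degree at most $2k$, hypercontractivity \cite[Chapter 5]{Jan} gives $\|M^*\|_q\le(q-1)^k$ for $q\ge2$. All moments therefore converge. If $\E^{(j)}$ denotes integration over $X_j$, then
\[
M_S=\prod_{j\in S}(1-\E^{(j)})\prod_{j\notin S}\E^{(j)}\,(M-\E[M]),
\]
whence $\|M_S\|_q\le2^k\sigma\|M^*\|_q$. Proposition~\ref{var} and Lemma~\ref{growth} now give, for every even $q$,
\[
\Lambda\le2^k\sum_S\frac{\sqrt{w_S}}{\sigma}e_2(\omega_S)\le C_k\frac{\|M^*\|_q}{q}.
\]
Here $\|M^*\|_q\to\|Z\|_q\le\sqrt q$. Since $q$ is arbitrary, $\Lambda\to0$.
\end{proof}

\begin{rem}
The exponent in (ii) cannot be increased. For $k=p=1$ we have $\Lambda=1/n_1$, and the standardized $\chi^2_{n_1}$ law is at distance of order $n_1^{-1/2}$ from $N(0,1)$. We do not claim that the exponent in (i) is optimal, or that $\Lambda\to0$ is necessary when $k\to\infty$.
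\end{rem}

\begin{rem}
The degrees of freedom need not all diverge. Let $k\ge2$ be fixed, $\Sigma_j=I_p$ and $p\to\infty$. Then $w_S=\prod_{j\in S}(p/n_j)$, and every gap matrix has weight $1/p$. By (iii), $M^*$ is asymptotically normal exactly when the second smallest $n_j$ tends to infinity.
\end{rem}

\subsection{Sharp asymptotic regimes}

We first specialize the criterion to moment assumptions of the kind used in \cite{TM}.

\begin{cor}\label{mom}
Fix $k\ge2$, $\nu\ge2k$ and $K\ge1$, and suppose that $\tr(\Sigma_j^\nu)\le Kp$ for all $j$.

{\rm(i)} If $|\tr(\Sigma_1\cdots\Sigma_k)|\ge p/K$, then $d_{TV}(M^*,Z)\le C_{k,K}\min\{p,n_1,\dots,n_k\}^{-1/2}$.

{\rm(ii)} If $k=4$, and $\tr(\Sigma_j\Sigma_{j+1})\ge p/K$ and $n_j\asymp p^\delta$ for all $j$, then
\[
d_{TV}(M^*,Z)=O\bigl(p^{-\delta/2}+p^{\max\{\delta,1\}-2+4/\nu}\bigr),
\]
which tends to zero for $0<\delta<2-4/\nu$.

{\rm(iii)} For every $\delta\ge2-4/\nu$, there are positive definite matrices satisfying the hypotheses of (ii), for some $K$, such that $M^*\not\Rightarrow N(0,1)$. When $\nu=16$, they also satisfy Assumption~1 of \cite{TM}.
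\end{cor}

That assumption implies the trace conditions of (ii) with $\nu=16$. For $\delta>0$, it therefore guarantees asymptotic normality precisely when $\delta<7/4$. For $\delta<1$, inserting the limit of the variance from \cite[Proposition 2.1]{TM} recovers \cite[Theorem 2.2]{TM}.

Next we let the number of factors grow.

\begin{thm}\label{depth}
Let $n_j=n$ and $\Sigma_j=\Sigma\ne0$ for all $j$.

{\rm(i)} For all $p$ and $\Sigma$, we have $d_{TV}(M^*,Z)\le C(k^2/n)^{1/8}$. Along a sequence of pairs $(k,n)$, $\sup_{p,\Sigma}d_{TV}(M^*,Z)\to0$ if and only if $k^2/n\to0$.

{\rm(ii)} If $\Sigma=I_p$, then $d_{TV}(M^*,Z)\le C(k/n)^{1/8}$. In this case $\sup_pd_{TV}(M^*,Z)\to0$ if and only if $k/n\to0$.
\end{thm}

Both statements are proved in Section~\ref{s5}.

\section{Testing for the common principal components model}\label{s3}

\subsection{Problem setting}

Two populations $N_p(\mu_x,\Sigma_x)$ and $N_p(\mu_y,\Sigma_y)$ follow the CPC model of Flury~\cite{Flu} when their covariance matrices commute. As in \cite{TM}, we test $\mathcal H_0:\theta=0$ against $\mathcal H_1:\theta>0$, where
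\[
\theta=\frac{\tr(\Sigma_x^2\Sigma_y^2)-\tr\{(\Sigma_x\Sigma_y)^2\}}p=\frac{\|\Sigma_x\Sigma_y-\Sigma_y\Sigma_x\|_F^2}{2p}.
\]

\begin{ass}\label{a1}
For a fixed $K\ge1$, $\tr(\Sigma_x^8)\le Kp$, $\tr(\Sigma_y^8)\le Kp$ and $\tr(\Sigma_x\Sigma_y)\ge p/K$.
\end{ass}

\subsection{Test procedure}

From independent scatter matrices $T_{xi}\sim W_p(n_x,\Sigma_x)$ and $T_{yi}\sim W_p(n_y,\Sigma_y)$, $1\le i\le4$, Tsukuda and Matsuura form the unbiased estimator
\[
\hat\theta=\frac{\tr(T_{x1}T_{x2}T_{y1}T_{y2})-\tr(T_{x3}T_{y3}T_{x4}T_{y4})}{pn_x^2n_y^2}.
\]
Their variance approximation is specific to $n_x,n_y=o(p)$. To cover all regimes, we studentize by replication, at the price of further splitting. Fix $J\ge2$ and divide the two samples into $4J$ groups each, of sizes $n_x+1$ and $n_y+1$ respectively. This gives $J$ independent copies of $\hat\theta$, with sample mean $\bar\theta$ and sample variance $\hat v^2$. Reject $\mathcal H_0$ when $\sqrt J\,\bar\theta/\hat v$ exceeds the upper $\alpha$-quantile of the $t_{J-1}$ distribution.

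\begin{cor}
Suppose Assumption~\ref{a1}, and put $N=\min\{p,n_x,n_y\}$. Under $\mathcal H_0$, the rejection probability differs from $\alpha$ by at most $C_{J,K}N^{-1/2}$. It tends to one if $N\to\infty$ and
\[
\frac{p^2\theta^2}{(1+p/n_x)^2(1+p/n_y)^2-1}\to\infty .
\]
\end{cor}

\begin{proof}
We have $\tr(\Sigma_x^2\Sigma_y^2)\ge\tr\{(\Sigma_x\Sigma_y)^2\}\ge p/K^2$, so Corollary~\ref{mom}(i) applies to each of the $2J$ independent traces. The copies of $\hat\theta$ are thus jointly within $C_{J,K}N^{-1/2}$, in total variation, of an iid sample from $N(\theta,\V[\hat\theta])$. For such a sample the $t$-test has exact level, and its power tends to one when $\theta^2/\V[\hat\theta]\to\infty$. Proposition~\ref{var} and \eqref{holder} below give $p^2\V[\hat\theta]\le C_K\{(1+p/n_x)^2(1+p/n_y)^2-1\}$.
\end{proof}

\section{Preliminary results}\label{s4}

\subsection{Results for quadratic forms of normal vectors}

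Let $H=H_j$. Since $\E[H_{ab}H_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, deterministic matrices of compatible sizes satisfy
\begin{gather}
\E[\{\tr(HA)\}^2]=\tr(AA')+\tr(A^2),\qquad \E[HAH]=A'+\tr(A)I_p,\label{two}\\
\E\|U_1HU_2\|_F^2=\|U_1\|_F^2\|U_2\|_F^2+\|U_1U_2\|_F^2 .\label{sand}
\end{gather}

\begin{lem}\label{quad}
For a deterministic symmetric matrix $D$ and an even $q\ge2$,
\[
\|\tr(H_jD)\|_q\ge c\max\{\sqrt q\,\|D\|_F,\ q\|D\|/\sqrt{n_j}\}.
\]
\end{lem}

\begin{proof}
Let $\xi$ be the difference of two independent copies of $\tr(H_jD)$. Its odd cumulants vanish. Diagonalization of $D$ shows that its cumulant of even order $l$ is $\kappa_l=2^l(l-1)!\,n_j^{1-l/2}\tr(D^l)\ge0$. The moment--cumulant formula gives $\E[\xi^q]\ge\max\{(q-1)!!\,\kappa_2^{q/2},\kappa_q\}$. Now use $\|\xi\|_q\le2\|\tr(H_jD)\|_q$.
\end{proof}

A \emph{chain} is a product $U=A_0H_{j_1}A_1\cdots H_{j_l}A_l$, where $l\ge0$, the $j_i$ are distinct, and the $A_i$ are deterministic with $\|A_i\|_F=1$.

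\begin{lem}\label{chain}
Every chain satisfies $1\le\E\|U\|_F^2\le2^l$ and $\E\|U\|^2\ge\max_i\|A_i\|^2$.
\end{lem}

\begin{proof}
The first assertion follows by iterating \eqref{sand}. If $z$ is a top left singular vector of a deterministic matrix $P$, then \eqref{sand} gives $\E\|PHA_i\|^2\ge\E\|z'PHA_i\|_F^2\ge\|P\|^2$. Likewise $\E\|A_iHP\|^2\ge\|P\|^2$. Starting from any $A_i$, attach the other factors one at a time.
\end{proof}

\subsection{Results for products of Wishart matrices}

We represent $M_S$ by a cycle of $2|S|$ \emph{letters}, namely the factors $X_j$ and $X_j'$ of $H_j$ at each \emph{site} $j\in S$. Two edges are located at $j$:
\begin{itemize}
\item the \emph{inner edge} joins $X_j$ to $X_j'$ and carries $I_{n_j}/\sqrt{n_j}$;
\item the \emph{gap} joins $X_j'$, its \emph{tail}, to the first letter at the next site of $S$, its \emph{head}, and carries $A_{S,j}/\|A_{S,j}\|_F$.
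\end{itemize}
These matrices have Frobenius norm one, and their squared operator norms are the weights in $\omega_S$. Let $f_S$ be their tensor product. Each letter has a row index and a column index, one for each adjacent edge. Then $M_S/\sqrt{w_S}$ is the sum, over all indices, of $f_S$ times the Wick product of the corresponding Gaussian entries.

A \emph{diagram} on four \emph{copies} consists of sets $S_1,\dots,S_4\in\mathcal S$ and a perfect matching of their letters, in which each pair has a common site and belongs to two different copies. Its value, $\mathrm{val}$, is $\prod_v\sqrt{w_{S_v}}$ times the contraction of the $f_{S_v}$ along the matching. By Wick's formula \cite[Chapter 3]{Jan}, $\E[G^4]$ is the sum of the values of all diagrams. The same holds for $\E[G^3]$ with three copies.

Call a diagram \emph{linked} if it has a pair between copies 1 and 2, a pair between copies 3 and 4, and a pair between $\{1,2\}$ and $\{3,4\}$.

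\begin{lem}\label{linked}
We have $\V[\Gamma]\le\sum_{\rm linked}|\mathrm{val}|$. For each linked diagram there are $a\in\{1,2\}$ and $b\in\{3,4\}$ such that
\begin{equation}\label{flat}
|\mathrm{val}|\le\Bigl(\beta_{S_a}\beta_{S_b}\prod_vw_{S_v}\Bigr)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
By the multiplication formula \cite[Chapter 3]{Jan}, $M_SM_R$ is the sum, over partial matchings $\pi$ between the letters of $S$ and $R$, of the Wick polynomials obtained by contracting along $\pi$. In $\langle\nabla M_S,\nabla M_R\rangle$ the term $\pi$ occurs $|\pi|$ times, once for each choice of the differentiated pair. Its coefficient in $\Gamma$ is thus $|\pi|/(2|R|)\le1$, which vanishes for $\pi=\emptyset$. Centering removes the terms without unmatched letters. Taking the second moment proves the first assertion.

In a linked diagram, some $a\in\{1,2\}$ has a nonempty proper subset of its letters matched to the other member of $\{1,2\}$. View $f_{S_a}$ as a matrix from these letters to its remaining letters. It is a Kronecker product of the matrices on the edges cut by this division and of unit vectors. At least two edges of the cycle are cut, so its operator norm is at most $\sqrt{\beta_{S_a}}$. The contraction of $f_{S_1}$ with $f_{S_2}$ therefore has Euclidean norm at most $\sqrt{\beta_{S_a}}$. Argue in the same way for $\{3,4\}$ and apply the Cauchy--Schwarz inequality.
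\end{proof}

We also need the evaluation of a diagram by loops, as in the genus expansions of \cite{Bryc,Red}. At a site $j$, the matching divides the copies containing $j$ into connected \emph{blocks} of size $d\in\{2,3,4\}$. The inner edges of a block form one cycle, which contributes $n_j\cdot n_j^{-d/2}$. The matching also joins the gaps end to end into \emph{loops}, each with at least two gaps. Hence
\begin{equation}\label{loops}
\mathrm{val}=\prod_v\sqrt{w_{S_v}}\ \prod_{\rm blocks}n_j^{1-d/2}\ \prod_{\rm loops}\tr(D_1\cdots D_l),
\end{equation}
where $D_1,\dots,D_l$ are the matrices on the gaps of the loop, possibly transposed. For any two distinct positions $a,b$,
\begin{equation}\label{loopbd}
|\tr(D_1\cdots D_l)|\le\|D_a\|_F\|D_b\|_F\prod_{i\ne a,b}\|D_i\|=\prod_{i\ne a,b}\|D_i\| .
\end{equation}

Finally, if $g_1,\dots,g_4$ are nonnegative arrays and each summation index occurs in exactly two of them, then
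\begin{equation}\label{finner}
\sum g_1g_2g_3g_4\le\prod_v\Bigl(\sum g_v^2\Bigr)^{1/2}.
\end{equation}
This case of Finner's inequality~\cite{Fin} follows by contracting the arrays one at a time with the Cauchy--Schwarz inequality.

\section{Proofs for Section 2}\label{s5}

\subsection{Proofs of Proposition~\ref{var} and Lemma~\ref{fixed}}

The $H_j$ are independent and centered, which gives the first assertion of the proposition. If $|S|=1$, then $\V[M_S]=2w_S$ by \eqref{two}. Otherwise write $M_S/\sqrt{w_S}=\tr(H_iAH_jU)$, where $A$ is deterministic with $\|A\|_F=1$ and $U$ is a chain with $|S|-2$ random factors. By \eqref{two}, its second moment given $U$ equals
\[
\|U\|_F^2+\|AU\|_F^2+\|UA\|_F^2+\{\tr(AU)\}^2 .
\]
This lies between $\|U\|_F^2$ and $4\|U\|_F^2$, so the proposition follows from Lemma~\ref{chain}.

In particular, $w_S\le\sigma^2$ and $w_S\beta_S\le\sigma^2\Lambda$. By \eqref{flat}, each linked diagram has $|\mathrm{val}|\le\sigma^4\Lambda$. There are at most $C_k$ diagrams, and Lemma~\ref{fixed} follows. \qed

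\subsection{Proof of Lemma~\ref{key}}

We record only the blocks at which a diagram ceases to pair the four copies in a fixed way. The sum over the position of each such block is then controlled by two edges, one in each of two copies.

\medskip
\textit{Step 1: marks and tokens.}
List the blocks of a diagram in increasing order of site. Two blocks at the same site are complementary pairs, and we put first the one containing copy 1. A block is \emph{plain} if it has size two and matches head to head and tail to tail. Its \emph{type} is the partition of $\{1,2,3,4\}$ into its pair of copies and the complementary pair. Plain blocks of different types share exactly one copy.

A block is a \emph{mark} if it is not plain, or if it is plain and is immediately followed in the list by a plain block of another type. Let $s_1\le\dots\le s_r$ be the sites of the marks, and set $s_0=0$ and $s_{r+1}=k+1$. The other blocks form $r+1$ possibly empty \emph{stretches}, numbered $0,\dots,r$, where stretch $i$ follows mark $i$. All blocks in a stretch are plain and of one type. If mark $i$ is plain, the blocks of stretch $i$ have a type different from that of the mark.

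Assign to each mark two edges located at its site, called \emph{tokens}, in two different copies:
\begin{itemize}
\item for size two, the two gaps with tails in the block;
\item for size three, a gap whose tail is matched to a head in the block, and the inner edge of another copy of the block;
\item for size four, the inner edges of copies 1 and 2.
\end{itemize}
For size three such a gap exists, since three tails cannot be matched among themselves. Choices are made by a fixed rule depending only on the matching within the block. The factor $\prod n_j^{1-d/2}$ in \eqref{loops} is then the product of the square roots of the weights of the inner tokens.

A gap token of mark $i$ is \emph{short} if its head lies in stretch $i$. If a gap token of mark $i$ in copy $v$ is not short, then $v$ belongs to no block of stretch $i$. In that case $S_v\cap(s_i,s_{i+1})=\emptyset$.

\medskip
\textit{Step 2: the choice of Frobenius norms.}
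We claim that two distinct gaps in each loop can be declared \emph{exempt} so that no short token, and at most eight tokens in all, are exempt.

Each copy $v$ has exactly one wrapping gap, which runs from $\max S_v$ to $\min S_v$. Consider a loop with no wrapping gap, and let $x$ be the earliest block that it visits. At $x$ the loop joins two tails. We show that these two gaps are not tokens. This is clear from the definition if $x$ has size three or four. If $x$ has size two, it is plain. Suppose that it is a mark. The next block $y$ is then plain, and consists of a copy $v$ in $x$ and a copy $u$ not in $x$. The loop follows the gap of $v$ from $x$ to $y$, and continues along the gap of $u$ whose head is at $y$. That gap does not wrap, so its tail precedes $x$, a contradiction. Thus $x$ is not a mark. We exempt these two gaps.

At most four loops remain. It suffices to find in each of them two gaps that are not short tokens. If the loop has no short token, any two will do. Otherwise let $g$ be a short token of mark $i$ in the loop. Its head lies in a plain block and is matched to the head of a gap $g^*$. Since that head is in stretch $i$, the gap $g^*$ cannot be a short token of another mark. There are two cases.
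\begin{itemize}
\item \textit{Mark $i$ is not plain.} The tail of $g$ is matched to the head of a gap $h$. As $h$ ends at a mark, it is not a short token, and $h\ne g^*$. If $g^*$ is not a short token, take $h$ and $g^*$. If it is one, its tail is also matched to a head at mark $i$, that of a gap $h^*\ne h$. Take $h$ and $h^*$.
\item \textit{Mark $i$ is plain.} Stretch $i$ has another type, so $g^*$ belongs to a copy outside the mark and is not a short token. The tail of $g$ is matched to the tail of the other token $h$ of the mark, and $h\ne g^*$. If $h$ is not short, take $h$ and $g^*$. If it is short, its head is matched to the head of a gap $h^*\ne g^*$, which for the same reason is not a short token. Take $h^*$ and $g^*$.
\end{itemize}
The claim follows.

\medskip
\textit{Step 3: patterns.}
Give each token a status. It is \emph{leading} if it is the leading edge of its copy, \emph{free} if it is exempt and not leading, and \emph{charged} otherwise. Let $m_v$ and $d_v$ count the charged and the free tokens of copy $v$, and let $m=\sum_vm_v$. At most four tokens are leading, so
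\begin{equation}\label{count}
\sum_vd_v\le8,\qquad m\ge2r-12 .
\end{equation}
Apply \eqref{loopbd} with the exempt gaps in positions $a,b$. Since all weights are at most one, \eqref{loops} gives
\begin{equation}\label{charge}
|\mathrm{val}|^2\le\prod_vw_{S_v}\prod_{t\ \rm charged}\mathrm{weight}(t).
\end{equation}

The \emph{pattern} of a diagram records $r$, the copies and the matching within each mark, the status of each token, and the type of each stretch. An empty stretch is given a fixed type. Sites are not recorded. Hence there are at most $K_0^{r+1}$ patterns with $r$ marks, for an absolute constant $K_0\ge1$.

Fix a pattern. For $S\in\mathcal S$ and $s=(s_1,\dots,s_r)$, define $\chi_v(S,s)$ as the following product. A token of copy $v$ at mark $i$ contributes zero if $s_i\notin S$. Otherwise it contributes,
\begin{itemize}
\item if it is leading, the indicator that the leading edge of $S$ is located at $s_i$;
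\item if it is free, the indicator that $s_i\le s_{i+1}$ and $S\cap(s_i,s_{i+1})=\emptyset$;
\item if it is charged, the weight of the edge of $S$ at $s_i$ of the prescribed kind (inner edge or gap), or zero if that edge is leading.
\end{itemize}
We also include the indicator that the sites of the charged tokens of $v$ increase strictly. Free tokens are not short. Thus \eqref{charge} gives, for every diagram with this pattern and with marks at $s$,
\[
|\mathrm{val}|\le\prod_v\{w_{S_v}\chi_v(S_v,s)\}^{1/2}.
\]

\medskip
\textit{Step 4: summation over the unmarked blocks.}
Fix $s$ as well. A diagram is now determined by the six sets $I_{uv}$, where $I_{uv}$ consists of the sites of the unmarked blocks with copies $\{u,v\}$. The triple $(I_{uv})_{u\ne v}$ determines $S_v$.

Conversely, among the diagrams under consideration, $S_v$ determines this triple. Indeed, let $j\in S_v$ not be the site of a mark containing $v$. If $j$ is the site of another mark, the block of $v$ at $j$ is the complementary pair. Otherwise $s_i<j<s_{i+1}$ for some $i$, and the type of stretch $i$ identifies the partner of $v$.

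Define $g_v$ as $\{w_{S_v}\chi_v(S_v,s)\}^{1/2}$ on the triples that occur, and as zero on the others. Each index $I_{uv}$ appears in exactly two of these arrays. By \eqref{finner}, the sum of $|\mathrm{val}|$ for the given pattern and $s$ is at most
\[
\prod_v\psi_v(s)^{1/2},\qquad\text{where}\quad \psi_v(s)=\sum_{S\in\mathcal S}w_S\chi_v(S,s).
\]

\medskip
\textit{Step 5: summation over the sites of the marks.}
Sum over $s_1,\dots,s_r\in\{1,\dots,k\}$, in this order. The variable $s_1$ occurs in only two of the $\psi_v$, those of the copies holding the tokens of mark 1. By the Cauchy--Schwarz inequality, we may replace each of these two functions by its sum over $s_1$.

For fixed $S$, the factor of a leading token sums to one. The factor of a free token sums to at most two, since $s_1$ is either $s_2$ or the last element of $S$ below $s_2$. Replace that sum by $2$. For a charged token, retain the sum over $s_1$. After this operation $s_2$ occurs only in the two copies holding the tokens of mark 2, and the argument can be repeated.

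At the end, the retained sums in copy $v$ run over increasing sites of $m_v$ non-leading edges. Their total is at most $e_{m_v}(\omega_S^\circ)$. By \eqref{count}, the diagrams with the given pattern therefore satisfy
\begin{equation}\label{pattern}
\sum|\mathrm{val}|\le16\prod_v\Bigl\{\sum_{S\in\mathcal S}w_Se_{m_v}(\omega_S^\circ)\Bigr\}^{1/2}.
\end{equation}

\medskip
\textit{Step 6: summation over the patterns.}
Take $\gamma=1/(2K_0)$. If $m\ge1$, then \eqref{hyp} and $\mu\le\gamma$ bound \eqref{pattern} by $16\bar w^2(\mu\gamma^{m-1})^{1/2}$. By \eqref{count}, all such patterns together contribute at most
\[
16\bar w^2\sqrt\mu\sum_{r\ge0}K_0^{r+1}\gamma^{\max\{0,\,r-13/2\}}\le C\bar w^2\sqrt\mu .
\]
If $m=0$, then $r\le6$. There are boundedly many such patterns, each contributing at most $16\bar w^2$. This proves the bound on $\E[G^4]$.

For a linked diagram with $m=0$, use \eqref{flat} in place of \eqref{charge}. By \eqref{eta}, it gives $|\mathrm{val}|^2\le\eta_{S_a}\prod_vw_{S_v}$ for some $a\in\{1,2\}$. Moreover, every $\chi_v(S_v,s)$ equals one. For each $a$, repeat Steps 4 and 5 with $w_S\eta_S$ in place of $w_S$ in copy $a$. Each pattern then contributes at most $32\bar w^2\sqrt\mu$. The bound on $\V[\Gamma]$ follows from Lemma~\ref{linked}. \qed

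\subsection{Proof of Lemma~\ref{growth}}

Put $Y=M_S/\sqrt{w_S}$. It suffices to prove $\|Y\|_q\ge c_kq\,\omega\tilde\omega$ for the weights $\omega,\tilde\omega$ of any two distinct edges. For $|S|=1$, this follows from Lemma~\ref{quad}.

Let $|S|\ge2$. For distinct $i,j\in S$, write
\[
Y=\tr(H_iU_1H_jU_2)=\tr(H_iD),\qquad D=\tfrac12(U_1H_jU_2+U_2'H_jU_1'),
\]
where $U_1,U_2$ are chains and $H_i,H_j,U_1,U_2$ are independent. Set $a_l=(\E\|U_l\|^2)^{1/2}$. Applying Lemma~\ref{quad} conditionally on $D$, we get
\begin{equation}\label{cond}
\|Y\|_q\ge c\sqrt q\,(\E\|D\|_F^q)^{1/q},\qquad \|Y\|_q\ge cq\,(\E\|D\|^2/n_i)^{1/2}.
\end{equation}

\textit{Two gaps.}
Take a top left singular vector of $U_1$ and a top right singular vector of $U_2$ with nonnegative inner product, and let $z$ be their normalized sum. Then $\|U_1'z\|\,\|U_2z\|\ge\|U_1\|\|U_2\|/2$. Also
\[
\|D\|_F\ge|z'Dz|=|\tr(H_jU_2zz'U_1)|,
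\]
and the symmetric part of $U_2zz'U_1$ has Frobenius norm at least $\|U_1'z\|\,\|U_2z\|/\sqrt2$. Apply Lemma~\ref{quad} given $U_1,U_2$, and then the first bound in \eqref{cond}. For any choice of $i,j$, this yields
\begin{equation}\label{ab}
\|Y\|_q\ge cq\,a_1a_2 .
\end{equation}
If $i,j$ are the sites of the two gaps, Lemma~\ref{chain} gives $a_1a_2\ge\sqrt{\omega\tilde\omega}$, which suffices.

\textit{An inner edge and a gap.}
Let the inner edge be at $i$, let the gap have weight $\omega$, and take any other $j\in S$. Replacing $(U_1,U_2)$ by $(U_2',U_1')$ leaves $D$ unchanged, so we may assume that $a_1^2\ge\omega$. If $a_2\ge2^{-k-1}a_1$, then \eqref{ab} suffices. Otherwise let $z$ be a top left singular vector of $U_1$. By \eqref{sand} and Lemma~\ref{chain},
\[
\E\|U_2'H_jU_1'z\|^2\ge a_1^2,\qquad \E\|U_1H_jU_2z\|^2\le4^ka_2^2\le a_1^2/4 .
\]
The triangle inequality gives $(\E\|D\|^2)^{1/2}\ge a_1/4$. By \eqref{cond}, $\|Y\|_q\ge cq\sqrt{\omega/n_i}$.

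\textit{Two inner edges.}
Let them be at $i$ and $j$. Define $\tilde D$ as $D$, with an independent copy of $H_j$ and the same $U_1,U_2$. The difference of two copies of $H_j$ has rank at most $2n_j$, so $D-\tilde D$ has rank at most $4n_j$. Therefore
\[
4\E\|D\|^2\ge\E\|D-\tilde D\|^2\ge\frac{2\E\|D\|_F^2}{4n_j}=\frac{\E[Y^2]}{4n_j}\ge\frac1{4n_j}.
\]
Now \eqref{cond} gives $\|Y\|_q\ge cq/\sqrt{n_in_j}$. \qed

\subsection{Proof of Corollary~\ref{mom}}

H\"older's inequality for Schatten norms shows that a gap matrix of length $\ell$ satisfies
\begin{equation}\label{holder}
\|A_{S,j}\|_F^2\le\max_i\tr(\Sigma_i^{2\ell})\le Kp,\qquad \|A_{S,j}\|^2\le(Kp)^{2\ell/\nu}.
\end{equation}
The products in $e_2(\omega_S)$ that involve an inner edge contribute at most $C_k/\min_jn_j$ to $\Lambda$. It remains to consider two gaps of a set with $|S|\ge2$. Denote their weights by $\omega,\tilde\omega$, and note that their lengths sum to at most $k$.

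(i) The trace $\tr(\Sigma_1\cdots\Sigma_k)$ is the trace of $A_{S,j}$ times the product of the remaining $B_i$. That product also obeys \eqref{holder}, so $\|A_{S,j}\|_F^2\ge p/K^3$. Hence $\omega\tilde\omega\le K^7/p$, and Theorem~\ref{main}(ii) applies.

(ii) By \eqref{holder}, $w_S\omega\tilde\omega=O(p^{8/\nu-2+(1-\delta)|S|})$. Since $\|B_j\|_F^2=\tr(\Sigma_j\Sigma_{j+1})$, we have $\sigma^2\ge w_{\{1,2,3,4\}}\asymp p^{4(1-\delta)}$. Maximizing over $2\le|S|\le4$ gives
\[
\Lambda=O\bigl(p^{-\delta}+p^{8/\nu-2+2\max\{\delta-1,0\}}\bigr),
\]
and Theorem~\ref{main}(ii) applies again.

(iii) Decompose $\mathbb R^p$ orthogonally into the span of two orthonormal vectors $e,f$ and six subspaces of dimension $p/6+O(1)$, indexed by the pairs $\{i,j\}\subset\{1,2,3,4\}$. Let $\Pi_{ij}$ be the six projections, $\Pi_i=\sum_{j\ne i}\Pi_{ij}$ and $\lambda=p^{1/\nu}$. Set
\[
\Sigma_i=\lambda(ee'+ff')+\Pi_i\quad(i=1,3),\qquad \Sigma_2=\lambda ee'+\Pi_2,\qquad \Sigma_4=\lambda ff'+\Pi_4 .
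\]
The trace hypotheses of (ii) hold. For $\nu=16$, the normalized trace of each word of length at most 16 converges, with limit $1/2$ or $1/6$ for words of length two.

Here $B_j=\lambda ee'+\Pi_{j,j+1}$ for $j=1,2$, and $B_j=\lambda ff'+\Pi_{j,j+1}$ for $j=3,4$. Thus $B_2B_3=B_4B_1=0$, and only sets containing $\{1,3\}$ have $w_S>0$. The gap matrices of $\{1,3\}$ are $\lambda^2ee'$ and $\lambda^2ff'$, so $e_2(\omega_{\{1,3\}})\ge1$. Adding the site 2 or the site 4 multiplies $w_S$ by a quantity of order $p^{2-\delta}\lambda^{-4}$, which is bounded for $\delta\ge2-4/\nu$. Hence $\Lambda$ stays away from zero, and $M^*\not\Rightarrow N(0,1)$ by Theorem~\ref{main}(iii).

To obtain positive definite matrices, add $\varepsilon_pI_p$ to each $\Sigma_j$. By continuity, $\varepsilon_p>0$ can be chosen so small that the normalized traces change by $o(1)$ and $M^*$ changes by $o(1)$ in $L^2$. \qed

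\subsection{Proof of Theorem~\ref{depth}}

Normalize $\|\Sigma\|=1$ and put $t_\ell=\tr(\Sigma^{2\ell})\ge1$. A gap of length $\ell$ has matrix $\Sigma^\ell$ and weight $1/t_\ell$. Let $\omega_S^{\rm g}$ be the list of the gap weights of $S$, and set
\[
Q_r=\sum_Sw_Se_r(\omega_S^{\rm g})\qquad(r\ge0).
\]
Then $Q_0\le\sigma^2$ by Proposition~\ref{var}.

\medskip
\textit{A sufficient condition.}
Suppose that
\begin{equation}\label{geo}
k/n\le x\le\gamma^2/16,\qquad Q_r\le x^{r-1}Q_1\quad(r\ge1).
\end{equation}
As in \eqref{eta}, $e_1(\omega_S^{\rm g})\le1+\{2e_2(\omega_S^{\rm g})\}^{1/2}\le3/2+e_2(\omega_S^{\rm g})$. Thus $Q_1\le3Q_0/2+xQ_1$, and so $Q_1\le3Q_0$. The inner weights of any set sum to at most $x$. Consequently
\[
\sum_Sw_Se_m(\omega_S)\le\sum_{r=0}^mx^{m-r}Q_r\le4mx^{m-1}Q_0\qquad(m\ge1).
\]
For $m\ge2$, the right side is at most $4\sqrt x\,\gamma^{m-1}Q_0$. The case $m=2$, together with \eqref{eta} and the Cauchy--Schwarz inequality, also gives $\sum_Sw_S\eta_S\le4\sqrt x\,Q_0$. Hence \eqref{hyp} holds for the family of all sets, with $\bar w=Q_0$ and $\mu=4\sqrt x$. By Lemma~\ref{key} and \eqref{stein},
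\begin{equation}\label{out}
d_{TV}(M^*,Z)\le Cx^{1/8},\qquad \E[(M-\E[M])^4]\le CQ_0^2 .
\end{equation}

\medskip
\textit{Upper bounds.}
If $\Sigma=I_p$, then
\[
Q_r=\binom krn^{-r}(1+p/n)^{k-r}\le(k/n)^{r-1}Q_1\qquad(r\ge1),
\]
and we take $x=k/n$. For general $\Sigma$, set $\phi_0=1$ and
\[
\phi_L=\sum_{l\ge1}\ \sum_{\substack{\ell_1+\dots+\ell_l=L\\ \ell_i\ge1}}\ \prod_{i=1}^l\frac{t_{\ell_i}}n\qquad(L\ge1).
\]
Concatenation gives $\phi_L\phi_{L'}\le\phi_{L+L'}$. Each term of $Q_r$ corresponds to a set with $r$ selected gaps. A selected gap contributes $1/n$, and any other gap contributes $t_\ell/n$. Specify the sites of the selected gaps and the total lengths $L_1,\dots,L_r\ge0$ of the runs of other gaps between them. These data determine the lengths of the selected gaps, and so
\[
Q_r\le\Bigl(\frac kn\Bigr)^r\sum_{L_1+\dots+L_r<k}\phi_{L_1}\cdots\phi_{L_r},\qquad Q_1=\frac kn\sum_{L<k}\phi_L .
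\]
At most $k^{r-1}$ of these tuples have a given sum. We obtain the two bounds
\begin{equation}\label{Q}
Q_r\le(k^2/n)^{r-1}Q_1,\qquad Q_r\le Q_1^r .
\end{equation}
By the first, we may take $x=k^2/n$. Both upper bounds of the theorem now follow from \eqref{out} if $x\le\gamma^2/16$, and they are trivial otherwise.

\medskip
\textit{Necessity in (ii).}
For $p=1$, we have $M\ge0$, $\E[M]=1$ and $\sigma^2=(1+2/n)^k-1\ge2k/n$. If $k/n$ stays away from zero along a subsequence, then $M^*\ge-1/\sigma$ is uniformly bounded below there. It cannot converge to $N(0,1)$.

\medskip
\textit{Necessity in (i).}
Suppose that $k^2/n\not\to0$. By the preceding example, we may assume that $k/n\to0$. Passing to a subsequence, we have $k/n<a\le k^2/n$ for a fixed $a\in(0,\gamma^2/32]$. In particular $k\ge2$. Choose $\rho\in(0,1]$ so that $P=\sum_{L<k}\rho^L$ satisfies $kP/n=a$. Take
\[
p=n^2+1,\qquad \Sigma=\mathrm{diag}\bigl(1,\sqrt{\rho/n},\dots,\sqrt{\rho/n}\bigr).
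\]
Then $t_1=1+\rho n$, and $t_\ell\le2$ for $\ell\ge2$. Insert $t_\ell/n\le\rho\,1_{\{\ell=1\}}+2/n$ in the definition of $\phi_L$, and group the terms by the number $i$ of factors $2/n$. This gives
\[
\sum_{L<k}\phi_L\le\sum_{i\ge0}(2k/n)^iP^{i+1}\le2P .
\]
Thus $Q_1\le2a$, and the second bound in \eqref{Q} gives \eqref{geo} with $x=2a$. Every set other than $\{1,\dots,k\}$ has a gap of weight at least $1/2$, so $Q_0\le2Q_1+(\rho+1/n)^k\le3$. By \eqref{out} and $Q_0\le\sigma^2$, both $\sigma$ and $\E[(M^*)^4]$ are bounded.

It remains to bound the third moment from below. In terms of the unnormalized gap matrices, \eqref{loops} assigns $n^{1-d}$ to each block, and to each loop the trace of a power of $\Sigma$, which is at least one. All diagrams therefore have positive values.

Put $h=\lfloor k/2\rfloor\ge k/3$. For nonempty $S\subset\{1,\dots,h\}$ and $R\subset\{h+1,\dots,2h\}$, keep the three-copy diagram on $(S\cup R,S,R)$ in which every block is plain. Each non-wrapping gap of $S$ or $R$, of length $\ell$, forms a loop of value $t_\ell$ with the same gap of $S\cup R$. Bound the other loops below by one. The sets $S$ with given minimum and maximum at distance $L$ then contribute $\phi_L/n$ in total, and likewise for $R$. Since $\phi_L\ge\rho^L$ and $\rho^L$ is nonincreasing in $L$,
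\[
\E[(M-\E[M])^3]\ge\Bigl\{\frac1n\sum_{L<h}(h-L)\rho^L\Bigr\}^2
\ge\Bigl(\frac{h}{2n}\cdot\frac{hP}{2k}\Bigr)^2\ge\Bigl(\frac a{36}\Bigr)^2 .
\]
Hence $\E[(M^*)^3]$ stays away from zero while $\E[(M^*)^4]$ is bounded. By uniform integrability, $M^*$ does not converge to $N(0,1)$. \qed

\begin{thebibliography}{99}

\bibitem{Bryc} Bryc, W. (2008). Asymptotic normality for traces of polynomials in independent complex Wishart matrices. \textit{Probab. Theory Related Fields} \textbf{140}, 383--405.

\bibitem{Fin} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \textit{Ann. Probab.} \textbf{20}, 1893--1901.

\bibitem{Flu} Flury, B. N. (1984). Common principal components in $k$ groups. \textit{J. Amer. Statist. Assoc.} \textbf{79}, 892--898.

\bibitem{GS} Gorin, V. and Sun, Y. (2022). Gaussian fluctuations for products of random matrices. \textit{Amer. J. Math.} \textbf{144}, 287--393.

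\bibitem{HN} Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. \textit{Comm. Math. Phys.} \textbf{376}, 287--322.

\bibitem{Hoe} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{Jan} Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{Lat} Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. \textit{Ann. Probab.} \textbf{34}, 2315--2331.

\bibitem{MN} Mingo, J. A. and Nica, A. (2004). Annular noncrossing permutations and partitions, and second-order asymptotics for random matrices. \textit{Int. Math. Res. Not.} \textbf{2004}, 1413--1460.

\bibitem{NP} Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \textit{Probab. Theory Related Fields} \textbf{145}, 75--118.

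\bibitem{NuP} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \textit{Ann. Probab.} \textbf{33}, 177--193.

\bibitem{Red} Redelmeier, C. E. I. (2011). Genus expansion for real Wishart matrices. \textit{J. Theoret. Probab.} \textbf{24}, 1044--1062.

\bibitem{TM} Tsukuda, K. and Matsuura, S. (2020). Limit theorem associated with Wishart matrices with application to hypothesis testing for common principal components. arXiv:2005.01316.

\end{thebibliography}

\end{document}
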